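# Identifiability and estimation of a semiparametric mixture of regressions with a mismeasured regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of at most $K$ linear regressions with distinct slopes, whose scalar regressor is observed with an additive independent error. The laws of the latent regressor, of the measurement error and of the error in each component are unknown. There is no instrument, replicate or known component. Suppose that the observed regressor has finite variance, that the mean slope is nonzero, and that the latent regressor has more than $2K$ support points. We prove that the number of components and the weights are then identifiable. So are the slopes, with exactly one exception: the latent regressor is Gaussian, and there is a Gaussian factor either in the measurement error or in the error of every component with nonzero slope. This extends Reiersøl's theorem from one line to finitely many, with no moment condition on the regression errors. For arbitrary bounded random slopes with nonzero mean, we show that the exceptional regressor laws with finite variance and infinite support are exactly the normal, gamma, negative binomial and hyperbolic laws. Finally, we construct a $\sqrt n$-asymptotically normal estimator of the Euclidean parameters of the mixture. It requires a known number $K$ of components, a compact parameter set, $4K+2$ moments, and a non-Gaussian latent regressor with infinite support.

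## 1 Introduction

Let $U$ be a hidden label with $P(U=k)=p_k>0$ for $k=1,\dots,K$. We observe $n$ independent copies of the pair $(X,Y)$ given by

$$X=\xi+\delta,\qquad Y=\beta_k\,\xi+\varepsilon^{[k]}\quad\text{if }U=k,\tag{1}$$

where $\beta_1<\dots<\beta_K$ and the variables $U,\xi,\delta,\varepsilon^{[1]},\dots,\varepsilon^{[K]}$ are independent. The variable $\varepsilon^{[k]}$ includes the intercept of the $k$-th line and has an unknown cumulative distribution function (cdf) $F_k$. The laws of the latent regressor $\xi$ and of the measurement error $\delta$ are unknown too. We fix the origin of $\xi$ by requiring $E\delta=0$.

Martin-Magniette *et al.* [14] used the case $K=2$, $\delta=0$, with a common Gaussian error, to analyse two-color ChIP-chip experiments. There $X$ and $Y$ are the log-intensities of a probe in the two channels, and $U$ tells whether the probe is enriched. Vandekerkhove [19] replaced normality by symmetry in a contaminated version of the model, in which one component is known. Bordes, Kojadinovic and Vandekerkhove [3] removed the symmetry and obtained the $\sqrt n$ rate. Mixtures with no known component are treated in [7], [13] and [8]. All these works take the regressor to be exact. In a two-color experiment, however, $X$ is read by the same noisy process as $Y$.

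Our starting point is a feature of the method of [19], which rests on the marginal law of the residual $Y-\alpha-\beta X$, called the $\theta$-transformation. Under (1), the true residual on the regression component is the centered error minus $\beta\delta$. It stays symmetric when $\delta$ is symmetric, so the contrast of [19] still vanishes at the true parameter. The conditional moment equations of [3], on the other hand, break down. This suggests asking whether the law of $(X,Y)$ alone determines a mixture of regressions with a noisy regressor, even without symmetry or a known component.

For one line with nonzero slope the answer is the theorem of Reiersøl [16]: the slope is identifiable unless $\xi$ is Gaussian and one of the two errors has a Gaussian factor. Ben-Moshe [1] treats several regressors, and Schennach and Hu [18] a nonlinear regression function, in both cases with a single regression for the whole population. For mixtures, Yao and Song [20] use deconvolution, which requires the law of $\delta$. The closest result we know of with an unknown error law is the deconvolution theorem of Gassiat, Le Corff and Lehéricy [4]. It can be applied to (1) when the noise-free signal has tails lighter than Gaussian and satisfies a dependence condition, provided that every competing model meets the same requirements. It gives a sufficient condition and does not describe the cases of failure.

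We prove three results. All of them assume $EX^2<\infty$ and a nonzero mean slope. The latter condition is automatic in the centered contaminated model of [19], and whenever all slopes are positive.

1. Among mixtures with at most $K$ components, if $\xi$ has more than $2K$ support points, the weights are identifiable and Reiersøl's obstruction is the only one for the slopes (Theorem 3.1). If $\xi$ is not Gaussian and the characteristic function of $X$ has no zero, or $X$ has an exponential moment, all the unknown laws are identifiable as well.
2. If the slope is an arbitrary bounded random variable, as in the random coefficient models of [2], exactly three more families of laws with infinite support become exceptional (Theorem 3.2).
3. If $K$ is known, $\xi$ is non-Gaussian with infinite support, and the data have $4K+2$ moments, then a minimum contrast estimator over a compact set is $\sqrt n$-asymptotically normal (Theorem 3.3). This holds however smooth the measurement error is.

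The proofs have two steps. First, the data determine the characteristic function of $\xi$ near the origin up to a power $\lambda>0$, and $\lambda\ne1$ forces a Riccati equation whose solutions are the Meixner laws [10], [15]. Second, for a finite mixture, all these laws but the Gaussian can be eliminated. The first-order identity behind the first step goes back to Geary [5] and Kotlarski [9]. The second step uses the singularity of the moment matrix of a finitely supported law, in the spirit of Lindsay [11].

Section 2 constructs the estimator, and Section 3 contains the theorems and their proofs. Section 4 gives explicit examples showing the role of the assumptions. Section 5 is an appendix containing the technical arguments.

## 2 Estimating method

Put $B=\beta_U$ and $A=\varepsilon^{[U]}$. Model (1) becomes

$$X=\xi+\delta,\qquad Y=A+B\xi,\qquad (A,B),\ \xi,\ \delta\ \text{ independent}.\tag{2}$$

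We write $m_j=EB^j$ and $\sigma^2=\operatorname{Var}\xi$. The characteristic function (cf) of a variable $Z$ is $\varphi_Z$, that of $F_k$ is $\varphi_k$, and that of $\xi-E\xi$ is simply $\varphi$. Let $I$ be the largest open interval containing $0$ on which $\varphi_X$ has no zero. On $I$, for $\lambda>0$ and whenever the derivatives exist, set

$$D=-i\frac{d}{ds},\qquad \Lambda=\frac{D\varphi}{\varphi},\qquad P_j^\lambda=\frac{D^j(\varphi^\lambda)}{\varphi^\lambda}=(\lambda\Lambda+D)^j\,1 .$$

Powers are defined through the continuous logarithm. We have $\Lambda(0)=0$, $D\Lambda(0)=\sigma^2$ and

$$P_1^\lambda=\lambda\Lambda,\qquad P_2^\lambda=\lambda\, D\Lambda+\lambda^2\Lambda^2.\tag{3}$$

In the rest of this section $K$ is known and the moments that we write are finite. We also take $m_1>0$. Since $\operatorname{Cov}(X,Y)=m_1\sigma^2$, the sign of a nonzero $m_1$ can be estimated consistently, and it is reversed by changing $Y$ into $-Y$.

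By independence, the law of $\delta$ cancels from the observable functions

$$g_r(s):=\frac{E(Y^re^{isX})}{E(e^{isX})}=\sum_{j=0}^r\binom rj\mu^*_{r-j,j}\,P_j^1(s),\qquad \mu^*_{l,j}:=E\big[(A+B\,EX)^lB^j\big].\tag{4}$$

The case $r=1$ gives

$$G:=g_1-g_1(0)=m_1\Lambda.\tag{5}$$

Thus $\Lambda$ is known up to one scalar, and substituting (5) into (4) leaves finitely many unknowns. We collect them in

$$\vartheta=\big(p_1,\dots,p_{K-1};\ \beta_1,\dots,\beta_K;\ e_1,\dots,e_K;\ (\mu_{l,j})_{l\ge2,\ l+j\le 2K}\big),$$

where $e_k$ stands for $E(Y\mid U=k)$. We put $p_K=1-\sum_{k<K}p_k$ and

$$\mu_{0,j}=\sum_kp_k\beta_k^j,\qquad \mu_{1,j}=\sum_kp_ke_k\beta_k^j .$$

The true value is denoted by $\vartheta_*$. The parameter space $\Theta$ is a compact subset of the open set on which all $p_k>0$, $\beta_1<\dots<\beta_K$ and $\mu_{0,1}>0$.

Fix $\tau>0$ with $[-\tau,\tau]\subset I$. Any $\tau$ with $\tau^2\operatorname{Var}X<2$ will do, because $|\varphi_X(s)|\ge1-s^2\operatorname{Var}X/2$. Define

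$$H_r(\cdot\,;\vartheta)=g_r-\sum_{j=0}^r\binom rj\mu_{r-j,j}\Big(\frac{G}{\mu_{0,1}}+D\Big)^j1,\qquad d(\vartheta)=\sum_{r=1}^{2K}\int_{-\tau}^{\tau}|H_r(s;\vartheta)|^2ds.\tag{6}$$

Let $d_n$ be obtained by replacing the two expectations in each ratio $g_r$ by sample means. Our estimator is

$$\hat\vartheta_n\in\arg\min_{\vartheta\in\Theta}d_n(\vartheta).$$

It is defined arbitrarily if the empirical cf of $X$ vanishes on $[-\tau,\tau]$. No bandwidth is needed. The intercepts $\alpha_k=E\varepsilon^{[k]}$ are estimated by $\hat\alpha_k=\hat e_k-\hat\beta_k\bar X_n$, and $\sigma^2$ by $\hat\sigma^2=\widehat{\operatorname{Cov}}(X,Y)/\hat\mu_{0,1}$.

For the functional parameters we apply the $\theta$-transformation of [19] once for each slope. Since $Y-\beta_kX=A+(B-\beta_k)\xi-\beta_k\delta$,

$$Ee^{it(Y-\beta_kX)}=\varphi_\delta(-\beta_kt)\sum_{l=1}^K\Gamma_{kl}(t)\,p_l\,\varphi_l(t),\qquad \Gamma_{kl}(t):=\varphi_\xi\big((\beta_l-\beta_k)t\big).\tag{7}$$

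If $\varphi_X$ has no real zero, (5) gives

$$\varphi_\xi(s)=\exp\Big(is\,EX+\frac{i}{m_1}\int_0^sG\Big),\qquad \varphi_\delta=\varphi_X/\varphi_\xi .\tag{8}$$

Insert $\hat\vartheta_n$ and sample means into (7) and (8), and solve the linear system (7). This gives estimates $\hat\varphi_k(t)$, which we set to $0$ when they are undefined. Let

$$\rho(f,g)=\int_{\mathbb R}\min(1,|f(t)-g(t)|)\,e^{-t^2}dt .$$

We take for $\hat F_k$ a cdf whose cf minimizes the $\rho$-distance to $\hat\varphi_k$ up to $1/n$.

## 3 Identifiability and consistency

### 3.1 Identifiability

No moment of $A$ is assumed in this subsection.

**Definition 3.1.** A *structure* $\mathcal S$ is a law of $((A,B),\xi,\delta)$ as in (2), with $B$ bounded, $EX^2<\infty$ and $E\delta=0$. It is a *mixture with at most $K$ components* if $B$ takes at most $K$ values. Two structures are *equivalent* if they give the same law to $(X,Y)$.

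As independent summands of $X$, both $\xi$ and $\delta$ have finite variance. The objects attached to a second structure $\tilde{\mathcal S}$ carry a tilde. Equivalent structures satisfy $E\xi=E\tilde\xi=EX$. We may subtract this constant from $X$ and $\xi$ and replace $A$ by $A+B\,EX$. In the proofs of this subsection we therefore take $E\xi=E\tilde\xi=0$.

The following condition will be needed only for the functional parameters.

**Condition (Z).** Either $\varphi_X$ has no real zero, or $Ee^{c|X|}<\infty$ for some $c>0$.

We say that a non-degenerate $\xi$ is *Meixner* if, for some real $u$ and $v$,

$$D\Lambda=\sigma^2+u\Lambda+v\Lambda^2\quad\text{near }0.\tag{9}$$

We use two classical facts. First, a cf that is analytic at $0$ is analytic in a strip around the real line, and its law has an exponential moment [12, Section 7.1]. Second, the Meixner laws are exactly the affine images of the following laws ([10], [15, Section 4]).

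| Parameters | Law |
|---|---|
| $u=v=0$ | normal |
| $v=0$, $u\neq0$ | Poisson |
| $v<0$ | binomial, with a necessarily integer number $N=-1/v$ of trials |
| $v>0$ | gamma, negative binomial or hyperbolic |

Here *hyperbolic* means an exponential tilt of a convolution power of the hyperbolic secant law.

The next two lemmas are proved in Section 5.1. Since $D\Lambda(0)\neq0$, the function $\Lambda$ takes infinitely many values in every neighborhood of $0$. Its powers are therefore linearly independent there, a fact that we use throughout.

**Lemma 3.1.** *Let $\xi$ be non-degenerate with finite variance.*

*(i) If $\xi$ has more than $N$ support points, then $\varphi,D\varphi,\dots,D^N\varphi$ are linearly independent distributions on every open interval containing $0$.*

*(ii) If $c_1D\Lambda+c_2\Lambda^2\in\operatorname{span}_{\mathbb C}(1,\Lambda)$ near $0$ for some real pair $(c_1,c_2)\ne(0,0)$, then $\xi$ is Meixner.*

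*(iii) Under (9), $P_j^\lambda$ is, near $0$, a polynomial in $\Lambda$ of degree at most $j$. Its coefficient of $\Lambda^j$ is*

$$\pi_j(\lambda):=\prod_{l=0}^{j-1}(\lambda+lv).$$

*If $v=0$, its coefficient of $\Lambda^{j-1}$ is $\binom j2u\lambda^{j-1}$.*

*(iv) If $\xi$ has at least $K$ support points, the matrix $\Gamma(t)$ in (7) is invertible for all $t$ outside a discrete set.*

**Lemma 3.2.** *Let $B$ and $\tilde B$ take at most $K$ values each, neither being almost surely zero. Let $\lambda>0$, and suppose that*

$$m_j\,\pi_j(1)=\tilde m_j\,\pi_j(\lambda)\tag{10}$$

*for all $j\le2K$. If $v>0$, or if $v=-1/N$ with $N$ and $\lambda N$ integers at least $2K$, then $\lambda=1$.*

We shall also use the fact that a law with at most $K$ atoms is determined, among all laws, by its first $2K$ moments. Indeed, let $\Pi$ be the monic polynomial whose roots are the atoms. Any law with the same moments integrates $\Pi^2$ to $0$, so it is carried by these atoms, and the weights solve a Vandermonde system.

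**Lemma 3.3.** *Let $\mathcal S$ and $\tilde{\mathcal S}$ be equivalent, with $\sigma^2>0$ and $m_1\ne0$. Put $\lambda=\tilde\sigma^2/\sigma^2$.*

*(i) We have $\lambda>0$ and $\tilde\varphi=\varphi^\lambda$ on $I$. If $\lambda\ne1$, then $\xi$ is Meixner.*

*(ii) If $\lambda=1$ and $\xi$ has more than $N$ support points, then $m_j=\tilde m_j$ for all $j\le N$.*

*(iii) If $\xi$ is Meixner, then (10) holds for every $j$.*

*(iv) If $\xi$ is an affine image of a Poisson variable, then $\lambda=1$.*

*Proof.* Dividing the joint cf of $(X,Y)$ by $\varphi_X(s)$ gives

$$\frac{E\big[e^{itA}\varphi(s+Bt)\big]}{\varphi(s)}=\frac{E\big[e^{it\tilde A}\tilde\varphi(s+\tilde Bt)\big]}{\tilde\varphi(s)},\qquad s\in I,\ t\in\mathbb R.\tag{11}$$

Let $M_j(t)=E(B^je^{itA})$. These functions are continuous and $M_j(0)=m_j$. We never differentiate them.

(i) Since $\varphi$ is of class $C^2$ and $B$ is bounded, for fixed $s$ the left side of (11) equals

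$$M_0(t)+itM_1(t)\Lambda(s)-\tfrac12t^2M_2(t)P_2^1(s)+o(t^2).$$

Expand the right side in the same way, subtract the identity at $s=0$, and divide by $t$:

$$i\big[M_1(t)\Lambda(s)-\tilde M_1(t)\tilde\Lambda(s)\big]-\tfrac t2\,W(s)=o(t),\qquad W:=m_2(P_2^1-\sigma^2)-\tilde m_2(\tilde P_2^1-\tilde\sigma^2).\tag{12}$$

Letting $t\to0$ gives $m_1\Lambda=\tilde m_1\tilde\Lambda$ on $I$. Applying $D$ at $0$ gives $\tilde m_1\tilde\sigma^2=m_1\sigma^2\ne0$. Hence $\lambda>0$ and $\tilde\Lambda=\lambda\Lambda$, that is, $\tilde\varphi=\varphi^\lambda$.

Now (12) reads

$$W(s)=\lim_{t\to0}\frac{2i}{t}\big(M_1(t)-\lambda\tilde M_1(t)\big)\Lambda(s).$$

Taking one $s$ with $\Lambda(s)\ne0$ shows that the scalar factor converges. So $W$ is a multiple of $\Lambda$, and by (3)

$$(m_2-\lambda\tilde m_2)\,D\Lambda+(m_2-\lambda^2\tilde m_2)\,\Lambda^2\in\operatorname{span}_{\mathbb C}(1,\Lambda).\tag{13}$$

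If $\lambda\ne1$, the two coefficients differ, because $\tilde m_2>0$. Lemma 3.1(ii) then applies.

(ii) For $s$ in a small interval $I_0$ around $0$ and for small $t$, (11) becomes

$$E[e^{itA}\varphi(s+Bt)]=E[e^{it\tilde A}\varphi(s+\tilde Bt)].$$

Fix $j\le N$. By Lemma 3.1(i) there is $w\in C_c^\infty(I_0)$ with $\langle D^l\varphi,w\rangle=0$ for $l<j$ and $\langle D^j\varphi,w\rangle=1$. The function $x\mapsto\int\varphi(s+x)w(s)\,ds$ is smooth and equals $(ix)^j/j!+O(|x|^{j+1})$. Integrating the last display against $w$ therefore gives

$$t^j\big(M_j(t)-\tilde M_j(t)\big)=O(|t|^{j+1}).$$

Hence $m_j=\tilde m_j$.

(iii) Both $\varphi$ and $\varphi^\lambda$ are smooth near $0$. For fixed $s$ near $0$, Taylor's formula in (11) gives

$$\sum_{l=0}^j\frac{(it)^l}{l!}\big[M_l(t)P_l^1(s)-\tilde M_l(t)P_l^\lambda(s)\big]=O(|t|^{j+1}).$$

By Lemma 3.1(iii), the left side is a polynomial in $\Lambda(s)$ of degree at most $j$. Evaluating it at $j+1$ points where $\Lambda$ takes distinct values shows that each coefficient is $O(|t|^{j+1})$. The coefficient of $\Lambda^j$ is $(it)^j[M_j(t)\pi_j(1)-\tilde M_j(t)\pi_j(\lambda)]/j!$, and (10) follows.

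(iv) See Section 5.2. $\square$

A law has the *factor* $\mathcal N(0,c)$ if it is the convolution of $\mathcal N(0,c)$ with a probability law. It has a *Gaussian factor* if this holds for some $c>0$.

**Theorem 3.1.** *Let $\mathcal S$ be a mixture with at most $K$ components such that $EB\neq0$ and $\xi$ has more than $2K$ support points. Let $\tilde{\mathcal S}$ be any equivalent mixture with at most $K$ components, and put $\lambda=\tilde\sigma^2/\sigma^2$.*

*(i) If $\xi$ is not Gaussian, then $\lambda=1$ and $\tilde B$ has the law of $B$. If (Z) also holds, then $\tilde{\mathcal S}=\mathcal S$.*

*(ii) If $\xi$ is Gaussian, then $\lambda>0$, $\lambda\tilde B$ has the law of $B$, and $\lambda$ determines $\tilde{\mathcal S}$. A value $\lambda>1$ occurs if and only if $\delta$ has the factor $\mathcal N(0,(\lambda-1)\sigma^2)$. A value $\lambda\in(0,1)$ occurs if and only if every $F_k$ has the factor $\mathcal N(0,(\lambda^{-1}-1)\sigma^2\beta_k^2)$.*

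*Consequently the number of components and the weights of $\mathcal S$ are identifiable. Its slopes fail to be identifiable if and only if $\xi$ is Gaussian and either $\delta$, or every $F_k$ with $\beta_k\neq0$, has a Gaussian factor.*

*Comment.* If $\xi$ has infinite support, $K$ can be taken arbitrarily large, so no bound on the number of components is needed. For $K=1$ the last sentence of the theorem is Reiersøl's criterion. In the centered contaminated model of [19] the slopes are $0$ and $\beta\neq0$, so $EB=p\beta\ne0$. Five support points then suffice to identify $p$, and also $\beta$ if $\xi$ is not Gaussian. Neither symmetry nor knowledge of the contaminating law is used.

*Proof.* (i) Suppose that $\lambda\ne1$. By Lemma 3.3, $\xi$ is Meixner, it is not of Poisson type, and (10) holds. Neither $B$ nor $\tilde B$ is almost surely zero, since $m_1=\lambda\tilde m_1\ne0$. The case $v>0$ is excluded by Lemma 3.2.

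There remains the binomial case $v=-1/N$. The support has $N+1$ points, so $N\ge2K$. The function $\tilde\Lambda=\lambda\Lambda$ satisfies (9) with $v$ replaced by $v/\lambda$. Hence $\tilde\xi$ is of binomial type too, and $\lambda N$ is an integer. If $\lambda N<2K$, then $\pi_{2K}(\lambda)=0$ while $m_{2K}\pi_{2K}(1)>0$, which contradicts (10). So $\lambda N\ge2K$, and Lemma 3.2 again gives a contradiction.

Thus $\lambda=1$. By Lemma 3.3(ii) the first $2K$ moments of $B$ and $\tilde B$ agree, and so do their laws.

Assume now (Z). On $I$ we have $\varphi=\tilde\varphi$, and therefore $\varphi_\delta=\varphi_{\tilde\delta}$. In the first case of (Z), $I=\mathbb R$. In the second, these four functions are analytic on $\mathbb R$. In both cases the equalities hold on $\mathbb R$ and $\varphi_\delta$ has at most isolated zeros. By (7) and Lemma 3.1(iv), $\varphi_k=\tilde\varphi_k$ on a dense set, hence everywhere.

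(ii) The function $\tilde\varphi$ coincides near $0$ with the analytic cf $\varphi^\lambda$, so $\tilde\xi\sim\mathcal N(0,\lambda\sigma^2)$. By (10) with $v=0$, the bounded variables $B$ and $\lambda\tilde B$ have the same moments, hence the same law. Identity (11) becomes

$$\sum_kp_ke^{-\sigma^2\beta_kst}\Big[\varphi_k(t)e^{-\sigma^2\beta_k^2t^2/2}-\tilde\varphi_k(t)e^{-\sigma^2\beta_k^2t^2/(2\lambda)}\Big]=0 .$$

For $t\ne0$ the exponentials in $s$ are linearly independent. Together with the equality of the laws of $X$, this gives, for all $k$, $t$ and $s$,

$$\tilde\varphi_k(t)=\varphi_k(t)\,e^{(\lambda^{-1}-1)\sigma^2\beta_k^2t^2/2},\qquad \varphi_{\tilde\delta}(s)=\varphi_\delta(s)\,e^{(\lambda-1)\sigma^2s^2/2}.\tag{14}$$

Conversely, suppose that the right sides of (14) are cfs. Together with the weights $p_k$, the slopes $\beta_k/\lambda$ and $\tilde\xi\sim\mathcal N(0,\lambda\sigma^2)$, they define a mixture with the same joint cf as $\mathcal S$. If $\lambda>1$, the first right side is always a cf. If $\lambda<1$, the second one is. In each case the remaining requirement is the stated factor condition. $\square$

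Heterogeneity can even remove Reiersøl's exception. The next result covers the common-error models of [14] and [7] when their slopes are positive and distinct.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that within each of the two mixtures the component error laws are translates of one another. If the numbers $|\beta_k|$ are not all equal, then $\lambda=1$ and $\tilde B$ has the law of $B$, whether or not $\xi$ is Gaussian.*

*Proof.* Only the Gaussian case needs an argument. For small $t\neq0$ the ratio $|\tilde\varphi_k(t)/\varphi_k(t)|$ does not depend on $k$. By (14), neither does $(\lambda^{-1}-1)\beta_k^2$. Hence $\lambda=1$. $\square$

We now drop the assumption that $B$ takes finitely many values.

**Theorem 3.2.** *Let $\nu$ be a law with finite variance and infinite support.*

*(i) Suppose that $\nu$ is not an affine image of a normal, gamma, negative binomial or hyperbolic law. If $\mathcal S$ is a structure with $\xi\sim\nu$ and $EB\ne0$, and $\tilde{\mathcal S}$ is any equivalent structure, then $\tilde B$ has the law of $B$. If moreover (Z) holds and the support of $\nu$ has a finite limit point, then $\tilde{\mathcal S}=\mathcal S$.*

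*(ii) If $\nu$ belongs to one of these four families, there is a structure with $\xi\sim\nu$ and $B\equiv1$ that is equivalent to a structure with $\tilde\delta=0$ and $E\tilde B=1/2$.*

*Proof.* (i) Binomial laws have finite support, so Lemma 3.3(i) and (iv) give $\lambda=1$. By Lemma 3.3(ii), the bounded variables $B$ and $\tilde B$ have the same moments, hence the same law.

Under (Z) we obtain as before that $\varphi_\delta=\varphi_{\tilde\delta}$, with at most isolated zeros. So $(\xi,Y)$ has the same law under both structures. For each $t$, the entire functions $x\mapsto Ee^{it(A+Bx)}$ and $x\mapsto Ee^{it(\tilde A+\tilde Bx)}$ then agree on the support of $\nu$, and hence everywhere. Thus $(A,B)$ and $(\tilde A,\tilde B)$ have the same cf.

(ii) In the normal case, take $\delta\sim\mathcal N(0,\sigma^2)$ and $\lambda=2$ in Theorem 3.1(ii). The three families with $v>0$ are treated together in Section 5.3. $\square$

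### 3.2 Assumptions and asymptotic behavior

We return to model (1), with exactly $K$ components.

**Regularity conditions (R).**

i) $E|X|^{4K+2}+E|Y|^{4K+2}<\infty$.

ii) The true value $\vartheta_*$ is interior to $\Theta$. In particular $m_1>0$.

**Contrast condition (C).** The variable $\xi$ has infinite support and is not Gaussian.

Theorem 3.1 does not by itself show that $d$ is a contrast. Indeed, $d$ uses only $2K$ powers of $Y$, and a point of $\Theta$ need not come from a structure.

**Lemma 3.4.** *Assume (R) and (C).*

*(i) For $\vartheta\in\Theta$, $d(\vartheta)=0$ if and only if $\vartheta=\vartheta_*$.*

*(ii) The Hessian of $d$ at $\vartheta_*$ is positive definite.*

*Proof.* Put $\lambda=\lambda(\vartheta)=m_1/\mu_{0,1}>0$ and $b_k=\lambda\beta_k$. By (4) and (5),

$$H_r(\cdot\,;\vartheta)=\sum_{j=0}^r\binom rj\big[\mu^*_{r-j,j}P_j^1-\mu_{r-j,j}P_j^\lambda\big].\tag{15}$$

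In particular $d(\vartheta_*)=0$.

We first record two coefficients. If $\xi$ is Meixner, then (C) leaves only the cases $v>0$ and $v=0\ne u$. By Lemma 3.1(iii), $H_r$ is then a polynomial in $\Lambda$ near $0$, and its coefficient of $\Lambda^r$ is

$$m_r\pi_r(1)-\mu_{0,r}\pi_r(\lambda).\tag{16}$$

If $v=0$, we have $\mu_{0,r}\pi_r(\lambda)=\sum_kp_kb_k^r$, and the coefficient of $\Lambda^{r-1}$ is

$$r\,\big(L_{\vartheta_*}-L_\vartheta\big)(x^{r-1}),\qquad L_\vartheta(Q):=\sum_kp_k\Big[e_kQ(b_k)+\frac{u}{2\lambda}\,b_k^2\,Q'(b_k)\Big].\tag{17}$$

Let $Q_0$ be the Hermite interpolation polynomial of degree at most $2K-1$ with $Q_0(\beta_k^*)=0$ and $Q_0'(\beta_k^*)=1$ for all $k$.

(i) Suppose that $d(\vartheta)=0$, so that every $H_r$ vanishes on $[-\tau,\tau]$.

If $\lambda=1$, then (15) and Lemma 3.1(i) give $\mu_{l,j}=\mu^*_{l,j}$ for $l+j\le2K$. The $\mu_{0,j}$ determine the weights and slopes. The $\mu_{1,j}$ then determine the $e_k$ through a Vandermonde system. So $\vartheta=\vartheta_*$.

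If $\lambda\ne1$, the equation $H_2=0$ gives (13) with $\mu_{0,2}$ in place of $\tilde m_2$. So $\xi$ is Meixner, and (16) vanishes for $r\le2K$. For $v>0$ this contradicts Lemma 3.2. For $v=0$ it gives $p_k=p_k^*$ and $b_k=\beta_k^*$. Then (17) yields $L_\vartheta(Q_0)=L_{\vartheta_*}(Q_0)$, that is, $um_2/(2\lambda)=um_2/2$. This is impossible because $um_2\neq0$.

(ii) Let a dot denote the derivative at $\vartheta_*$ in a direction $\dot\vartheta$. The Hessian form equals $2\sum_r\int|\dot H_r|^2$. We suppose that all $\dot H_r$ vanish and show that $\dot\vartheta=0$.

We use the following consequence of Hermite interpolation. If the derivatives of $\sum_kp_k\beta_k^r$ vanish for $0\le r\le2K-1$, then

$$\sum_k\big[\dot p_kQ(\beta_k^*)+p_k^*\dot\beta_kQ'(\beta_k^*)\big]=0$$

for every polynomial $Q$ of degree at most $2K-1$, and so all $\dot p_k$ and $\dot\beta_k$ vanish. The same holds with $b_k$ in place of $\beta_k$.

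If $\dot\lambda=0$, then (15) and Lemma 3.1(i) give $\dot\mu_{l,j}=0$ for $l+j\le 2K$. Hence $\dot p_k=\dot\beta_k=0$, then $\dot e_k=0$, and $\dot\vartheta=0$.

Suppose that $\dot\lambda\ne0$. By (3), the equation $\dot H_2=0$ gives

$$(\dot\mu_{0,2}+m_2\dot\lambda)\,D\Lambda+(\dot\mu_{0,2}+2m_2\dot\lambda)\,\Lambda^2\in\operatorname{span}_{\mathbb C}(1,\Lambda).$$

The two coefficients differ, so $\xi$ is Meixner. The derivatives of all the coefficients of $H_r$, viewed as a polynomial in $\Lambda$, must then vanish.

If $v=0$, (16) gives $\dot p_k=\dot b_k=0$. Then (17) gives $0=\dot L(Q_0)=-um_2\dot\lambda/2$, a contradiction.

If $v>0$, put $a=1/v$. Differentiating (16) gives, for $0\le r\le2K$,

$$\dot\mu_{0,r}=-\dot\lambda\,m_r\sum_{l=0}^{r-1}\frac{a}{a+l}=-\dot\lambda\,a\int_0^1x^{a-1}\,\frac{EB^r-E(xB)^r}{1-x}\,dx .$$

Let $\Pi(b)=\prod_k(b-\beta_k^*)$, and combine these identities using the coefficients of $\Pi^2$. The left side becomes the derivative of $\sum_kp_k\Pi^2(\beta_k)$, which is $0$ because $\Pi^2$ has a double root at each $\beta_k^*$. The right side becomes

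$$\dot\lambda\,a\int_0^1x^{a-1}\,\frac{E\,\Pi^2(xB)}{1-x}\,dx .$$

This is nonzero because $P(B\ne0)>0$, which is again a contradiction. $\square$

**Theorem 3.3.** *Assume (R) and (C).*

*(i) $\hat\vartheta_n\to\vartheta_*$ almost surely, and $\sqrt n(\hat\vartheta_n-\vartheta_*)$ converges in law to a centered Gaussian vector. The same holds jointly with the $\hat\alpha_k$ and $\hat\sigma^2$.*

*(ii) If $\varphi_X$ has no real zero, then almost surely $\hat F_k\to F_k$ weakly for each $k$. The convergence is uniform when $F_k$ is continuous.*

*Comment.* The estimator $\hat\vartheta_n$ uses only the frequencies in a fixed interval. This is why its rate does not depend on the decay of $\varphi_\delta$. We claim no rate in (ii).

*Proof.* (i) Consider the random function

$$Z(s)=\big(X^jY^le^{isX}\big)_{j+l\le2K}.$$

We view it in the real Hilbert space $\mathcal W$ obtained as a finite product of copies of the Sobolev space $H^1([-\tau,\tau];\mathbb C)$. By (R) i), $E\|Z\|^2<\infty$. Let $z=EZ$ and let $z_n$ be the sample mean. Then $z_n\to z$ almost surely, and $\sqrt n(z_n-z)$ has a centered Gaussian limit in $\mathcal W$.

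The operator $D$ acts on the coordinates of $Z$ by raising the power of $X$. Hence the functions $g_r$ for $r\le2K$, and $D^lG$ for $l\le2K-1$, are polynomials in the coordinates of $z$, in $1/\varphi_X$ and in $g_1(0)$. The same formulas hold for their empirical versions. In $H^1$, multiplication and evaluation at a point are continuous, and inversion is smooth on the open set of functions without zeros. Therefore

$$d(\vartheta)=\|\Psi(\vartheta,z)\|^2,\qquad d_n(\vartheta)=\|\Psi(\vartheta,z_n)\|^2,$$

where $\Psi$ is a smooth map from a neighborhood of $\Theta\times\{z\}$ to $L^2([-\tau,\tau];\mathbb C)^{2K}$.

Since $\Theta$ is compact, $d_n\to d$ uniformly on $\Theta$ almost surely. Lemma 3.4(i) then gives consistency. For large $n$, $\hat\vartheta_n$ is interior to $\Theta$ and solves $\nabla_\vartheta\|\Psi(\vartheta,z_n)\|^2=0$. By Lemma 3.4(ii) and the implicit function theorem, the solution of this equation near $\vartheta_*$ is a smooth function of $z_n$. With $J=\partial_\vartheta\Psi(\vartheta_*,z)$ and $J^\top$ its adjoint, we obtain

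$$\sqrt n(\hat\vartheta_n-\vartheta_*)=-(J^\top J)^{-1}J^\top\,\partial_z\Psi(\vartheta_*,z)\,\sqrt n(z_n-z)+o_P(1).$$

This proves asymptotic normality. The estimators $\hat\alpha_k$ and $\hat\sigma^2$ are smooth functions of $(\hat\vartheta_n,z_n)$, so the delta method covers them too.

(ii) Almost surely, the empirical versions of $Ee^{isX+itY}$ and $E(Ye^{isX})$ converge uniformly on compact sets. By (i) and (8), so do the estimates of $\varphi_\xi$ and $\varphi_\delta$. By (7) and Lemma 3.1(iv), $\hat\varphi_k(t)\to\varphi_k(t)$ outside a discrete set. Hence $\rho(\hat\varphi_k,\varphi_k)\to0$.

The cf of $\hat F_k$ lies within $2\rho(\hat\varphi_k,\varphi_k)+1/n$ of $\varphi_k$. So every subsequence of these cfs has a further subsequence that converges almost everywhere to $\varphi_k$. Almost everywhere convergence to a cf is enough in Lévy's continuity theorem, and $\hat F_k\to F_k$ weakly. The last assertion is Pólya's theorem. $\square$

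## 4 Examples

### 4.1 The contaminated regression model

Let $Y=\varepsilon^{[0]}$ with probability $1-p$, and $Y=\alpha+\beta\xi+\varepsilon$ with probability $p$. Suppose that $p\beta\ne0$, $E\varepsilon=0$ and $EX^2+EY^2<\infty$. Here $m_1=p\beta$ and $m_2=p\beta^2$, so (3), (4) and (5) give

$$g_2=\mu^*_{2,0}+2(\alpha+\beta\,EX)\,G+\beta\,DG+\frac1p\,G^2 .$$

If $\xi$ is neither degenerate nor Meixner, the functions $1,G,DG,G^2$ are linearly independent over $\mathbb R$ by Lemma 3.1(ii). The parameter $(p,\alpha,\beta)$ of [19] is then read off from a single linear regression among observable functions, whatever the law of $\delta$.

### 4.2 Role of the mean slope

The condition $EB\neq0$ cannot be removed from Theorem 3.1. Consider the following two mixtures, in which the slope equals $\pm1$ with probability $1/2$ each.

- In $\mathcal S$, $\xi$ is standard exponential and $\delta=0$. The variable $A$ is independent of $B$ and has the Laplace cf $1/(1+t^2)$.
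- In $\tilde{\mathcal S}$, $\tilde\xi$ equals $0$ with probability $1/2$ and is standard exponential otherwise. The error $\tilde\delta$ is exponential with mean $1/2$. The variable $\tilde A$ is the product of $\tilde B$ and an independent standard exponential variable.

With $z=is$, the two joint cfs are

$$\frac{1}{2(1+t^2)}\sum_{w=\pm it}\frac1{1-z-w}\qquad\text{and}\qquad\frac{1}{2(1+t^2)(1-z/2)}\sum_{w=\pm it}\frac{(1+w)\big(1-\frac{z+w}2\big)}{1-z-w}.$$

They are equal, because

$$\frac{(1+w)\big(1-\frac{z+w}2\big)}{1-z-w}=\frac{1-z/2}{1-z-w}+\frac w2$$

and the terms $w/2$ cancel in the sum. A translation restores $E\tilde\delta=0$. Here $\xi$ is non-Gaussian and (Z) holds, yet $\lambda=3/4$ and $\tilde{\mathcal S}\ne\mathcal S$.

The slopes agree in this example. We do not know whether the slopes of a finite mixture are always identifiable when $EB=0$ and $\xi$ is non-Gaussian with infinite support.

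### 4.3 Role of the support

Some condition on the support is needed even when $\delta=0$, as is well known [6]. If $\xi\in\{0,1\}$, the equal-weight mixture of the lines $2x$ and $1+3x$ is equivalent to that of the lines $4x$ and $1+x$. We do not claim that $2K+1$ is the smallest sufficient number of support points.

## 5 Appendix

### 5.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (i) Suppose that $Q(D)\varphi=0$ near $0$, where $Q\neq0$ is a polynomial of degree at most $N$. Then $\varphi$ is an exponential polynomial near $0$, so it is analytic in a strip around $\mathbb R$. Hence

$$Q(D)\varphi(s)=E\big[Q(\xi-E\xi)e^{is(\xi-E\xi)}\big]$$

vanishes for all real $s$. It follows that $Q(\xi-E\xi)=0$ almost surely, so $\xi$ has at most $N$ support points.

(ii) Since $1,\Lambda,\Lambda^2$ are linearly independent, $c_1\ne0$. Dividing by $c_1$ and evaluating at $0$ gives (9), with $v=-c_2/c_1$ real and $u$ possibly complex. The solution $\Lambda$ of this differential equation is analytic at $0$, so $\xi$ has all moments. Finally $u\sigma^2=D^2\Lambda(0)$ is the third cumulant of $\xi$, so $u$ is real.

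(iii) Under (9),

$$P_{j+1}^\lambda=\lambda\Lambda P_j^\lambda+(\sigma^2+u\Lambda+v\Lambda^2)\,\partial_\Lambda P_j^\lambda .$$

At each step the leading coefficient is multiplied by $\lambda+jv$. If $v=0$, the next coefficient $c_j$ satisfies $c_1=0$ and $c_{j+1}=\lambda c_j+ju\lambda^j$. Both formulas follow by induction.

(iv) The matrix $\Gamma(t)$ is the Gram matrix of the variables $e^{i\beta_lt\xi}$. Fix support points $x_1<\dots<x_K$. If $\Gamma(t)$ is singular, then $\det(e^{i\beta_ltx_j})_{j,l}=0$. This determinant is an entire function of $t$. It is not identically zero: for $t=-iy$ and $y\to+\infty$, its diagonal term dominates all the others by the rearrangement inequality. So its zeros are isolated. $\square$

*Proof of Lemma 3.2.* Suppose that $\lambda\neq1$. Exchanging $B$ and $\tilde B$ replaces $(\lambda,v)$ by $(1/\lambda,v/\lambda)$ and preserves the hypotheses. We may therefore choose the side of $1$ on which $\lambda$ lies.

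If $v>0$, take $\lambda<1$, put $a=1/v$, and let $V\sim\mathrm{Beta}(\lambda a,(1-\lambda)a)$. Then

$$EV^j=\prod_{l<j}\frac{\lambda a+l}{a+l}=\frac{\pi_j(\lambda)}{\pi_j(1)} .$$

If $v=-1/N$, take $\lambda>1$ and let $1/V\sim\mathrm{Beta}(N+1,(\lambda-1)N)$. Then, for $j\le N$,

$$EV^j=\prod_{l<j}\frac{\lambda N-l}{N-l}=\frac{\pi_j(\lambda)}{\pi_j(1)} .$$

In both cases take $V$ independent of $\tilde B$. By (10), $B$ and $V\tilde B$ have the same first $2K$ moments, hence the same law. But $B$ takes finitely many values, whereas the law of $V\tilde B$ has a continuous part of mass $P(\tilde B\ne0)>0$. This is a contradiction. $\square$

### 5.2 The Poisson case

We prove Lemma 3.3(iv). Here $\varphi(s)=\exp\{c(e^{ius}-1-ius)\}$ with $c=\sigma^2/u^2$. For small $s$ and $t$, put $w=ce^{ius}$. Then (11) becomes

$$E\Big[e^{it(A-cuB)}\exp\{w(e^{iuBt}-1)\}\Big]=E\Big[e^{it(\tilde A-\lambda cu\tilde B)}\exp\{w\lambda(e^{iu\tilde Bt}-1)\}\Big].$$

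Both sides are entire in $w$ and they agree on an arc, so their Taylor coefficients agree. Thus the two complex measures

$$\zeta_t(\cdot)=E\big[e^{it(A-cuB)};\ e^{iuBt}-1\in\cdot\,\big],\qquad \tilde\zeta_t(\cdot)=E\big[e^{it(\tilde A-\lambda cu\tilde B)};\ \lambda(e^{iu\tilde Bt}-1)\in\cdot\,\big]$$

give the same integral to every complex polynomial. For small $t$ they are carried by the arcs $\mathcal C=\{e^{iy}-1:|y|\le1\}$ and $\lambda\mathcal C$ respectively.

Suppose that $\lambda\ne1$. The two arcs lie on circles that meet only at $0$. Their union is therefore compact, with empty interior and connected complement. By Mergelyan's theorem [17, Theorem 20.5], polynomials are uniformly dense among the continuous functions on such a set. Hence $\zeta_t=\tilde\zeta_t$, and in particular $\zeta_t(\mathcal C\setminus\{0\})=0$. This means that

$$E\big[e^{it(A-cuB)};\ B\ne0\big]=0$$

for all small $t\neq0$. Letting $t\to0$ gives $P(B\ne0)=0$, which contradicts $m_1\ne0$. $\square$

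### 5.3 Equivalent structures when $v>0$

We complete the proof of Theorem 3.2(ii). Let $\xi$ satisfy (9) with $v>0$, and put $a=1/v$. Translations of $\xi$ and $\delta$ are absorbed by the intercepts and do not change the slopes. We may therefore choose their means freely during the construction.

*Step 1: a linear equation.* By (9), the function $f=\varphi^{-v}$ satisfies $D^2f=uDf-v\sigma^2f$ near $0$. Translate $\xi$ so that $E\xi=u/(2v)$. Then $\varphi_\xi=h^{-a}$ near $0$, where $h(s)=e^{-ius/2}f(s)$ solves

$$h''=\kappa h,\qquad \kappa=v\sigma^2-u^2/4 .$$

Let $\omega$ be the real solution of this equation with $\omega(0)=0$ and $\omega'(0)=1$. Then $h=\omega'-iu\omega/2$. This function has no real zero: $\omega$ and $\omega'$ never vanish together, and if $u=0$ then $\kappa>0$ and $\omega'>0$. By analyticity, $\varphi_\xi=h^{-a}$ on $\mathbb R$.

*Step 2: a product formula.* The function $q(t)=\omega(t)/t$ is smooth and even, and $q(0)=1$. For $b\in[0,1]$ and small $t$, define

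$$R_t(b)=q(bt)^{a-1}\,q((1-b)t)^{a-1}\,q(t)^{1-2a}.$$

Let $\varpi$ be the $\mathrm{Beta}(a,a)$ density. We claim that there is $t_0>0$ such that

$$h(s+t)^{-a}\,h(s)^{-a}=\int_0^1h(s+bt)^{-2a}\,R_t(b)\,\varpi(b)\,db,\qquad s\in\mathbb R,\ |t|\le t_0.\tag{18}$$

The case $t=0$ is clear. For small $t\ne0$, set

$$x(b)=\frac{\omega(bt)}{\omega(t)},\qquad y(b)=\frac{\omega((1-b)t)}{\omega(t)} .$$

Then $h(s+bt)=x(b)h(s+t)+y(b)h(s)$. Indeed, both sides solve the same second-order equation in $b$, they agree at $b=0$ and $b=1$, and $\omega(t)\ne0$. The Wronskian $x'y-xy'$ is constant and equals $1/q(t)>0$. So $x/y$ increases from $0$ to $\infty$ on $(0,1)$.

For $P$ and $Q$ with positive real parts, Euler's beta integral gives Feynman's parameter formula

$$P^{-a}Q^{-a}=\frac{1}{\mathrm B(a,a)}\int_0^\infty z^{a-1}(zP+Q)^{-2a}dz .$$

The substitution $z=x(b)/y(b)$ turns the right side into

$$\frac1{\mathrm B(a,a)\,q(t)}\int_0^1(xy)^{a-1}(xP+yQ)^{-2a}\,db .$$

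Taking $P=h(s+t)$ and $Q=h(s)$ proves (18) for small $s$ and $t$. Both sides of (18) are analytic in $s\in\mathbb R$, so it holds for all real $s$.

*Step 3: positive definiteness.* Let $\chi(t)=(1-|t|)_+^2$. For some $c_0>0$, its Fourier transform satisfies

$$\int\chi(t)e^{-itx}dt=\frac{4(x-\sin x)}{x^3}\ge\frac{c_0}{1+x^2} .$$

In particular $\chi$ is a cf. For $T\ge1/t_0$, let $\eta_b(t)=\chi(t)(R_{t/T}(b)-1)$, extended by $0$ outside $[-1,1]$. This function is even and vanishes at $t=1$. Its $C^2[0,1]$ norm is $O(1/T)$ uniformly in $b$. Two integrations by parts on $[0,1]$ give

$$\Big|\int\eta_b(t)e^{-itx}dt\Big|\le\frac{C}{T(1+x^2)},$$

with $C$ independent of $b$, $x$ and $T$. Fix $T\geq 1/t_0$ with $C/T\le c_0$. Then $\chi+\eta_b$ has a nonnegative integrable Fourier transform and equals $1$ at $0$. After rescaling, $t\mapsto\chi(Tt)R_t(b)$ is the cf of a density that depends continuously on $b$.

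*Step 4: the two structures.* In $\mathcal S$, let $B\equiv1$, let $A$ have the cf $\chi(Tt)$, and let $\delta$ have the law of $\xi$. In $\tilde{\mathcal S}$, let $\tilde\delta=0$, let $\tilde\xi$ have the cf $h^{-2a}$, and let $\tilde B\sim\mathrm{Beta}(a,a)$. Given $\tilde B=b$, let $\tilde A$ have the cf $\chi(Tt)R_t(b)$.

For $|t|\le t_0$, the joint cfs of $(X,Y)$ under the two structures are the two sides of (18) multiplied by $\chi(Tt)$. For $|t|>t_0$ both vanish. The structures are therefore equivalent, and $E\tilde B=1/2$. $\square$
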